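# Exact Recovery for Arbitrary Planted Families at Large Gaussian Bias: Universality of the Planted Random Energy Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The planted Random Energy Model (P-REM) hides $K$ biased Gaussian weights among $M$ unbiased ones. Its recovery threshold is at bias $\sqrt{2\log K}+\sqrt{2\log M}$. We show that this toy model governs exact recovery of a uniformly planted member of *any* family of edge sets, provided that the weights are Gaussian and the bias per edge is large. Up to small relative changes in the bias and in the probability, the optimal error probability equals that of a percolation event with only two densities, $1/K$ and $1/M$. For symmetric families with a diverging threshold we deduce a variational formula with the sharp constant: the threshold is that of the hardest P-REM which the family fractionally contains. As an application, we find the exact recovery threshold of the Gaussian Weighted Stochastic Block Model on $h$-uniform hypergraphs with $N/k$ communities of fixed size $k$. For an arbitrary prior on $k$-sets and arbitrary local likelihoods, we also show that P-REMs determine the error probability within a factor $2^{k+2}$.

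## I. Introduction

### A. Motivation and main contributions

Corinzia, Penna, Mondada and Buhmann [1] introduced the P-REM as a planted version of Derrida's model [2]. With $K$ weights of law $\mathcal N(\mu,1)$ and $M$ weights of law $\mathcal N(0,1)$, recovery succeeds when the smallest biased weight exceeds the largest unbiased one. To first order this happens when $\mu$ exceeds
$$\theta(K,M):=\sqrt{2\log K}+\sqrt{2\log M}.$$
They bounded the threshold of a two-community Weighted Stochastic Block Model on hypergraphs (2-hWSBM) by finding P-REMs among its solutions, and proposed this as a general technique.

We ask whether the technique is complete: when exact recovery fails, is a P-REM always responsible? There is a good reason to expect a negative answer. Overlapping solutions are correlated on many scales, so the best competitor of a given solution can use many different noise levels. A P-REM has only two.

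We prove that at large Gaussian bias the answer is nevertheless positive. The additional levels disappear when the error is viewed from a posterior sample instead of from the planted solution. The contributions are the following.

- In Section II we consider an arbitrary family of edge sets, with uniform prior and Gaussian weights. Theorem 1 matches its error probability with a two-level percolation probability, once the bias exceeds a constant depending only on the desired accuracy. Theorem 2 gives the sharp threshold of every symmetric family whose threshold diverges. Neither theorem restricts the size of the solutions or their overlaps.
- In Section III we evaluate the threshold for a hidden partition into communities of fixed size $k$. For $h\ge3$ it is attained neither by local swaps nor by macroscopic errors. It is attained by rearrangements of about $N^{1-1/k}$ communities.
- In Section IV we allow any prior on $k$-sets and any local likelihood, and show that the union bound over P-REMs is tight within a factor $2^{k+2}$. The same bounds confirm the threshold conjectured in [1], for all $h\le k=N^{o(1)}$.

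### B. Related work

Sharp thresholds for exact recovery from weighted edges have been obtained one structure at a time. Examples are a hidden community [4], a Hamiltonian cycle [5] and a nearest-neighbour graph [6]. The bounds of [1] were improved in [7], and the all-or-nothing transition of sparse tensor PCA was located in [8]. Planted hypergraph matchings were analysed by the cavity method in [9], and rigorously on sparse hypergraphs with fixed weight laws in [10].

General theories mostly concern approximate recovery. For subgraphs planted in an Erdős–Rényi graph, [11] characterizes all-or-nothing transitions and [12] determines the mean squared error curve, under density conditions. Hou and Liu [3] give the threshold for almost exact recovery of weighted, uniformly sparse families. They leave a unified treatment of exact recovery open, and expect it to depend on local structures that vary from model to model. Huleihel [13] studies exact recovery of general subgraphs in dense Bernoulli noise. For *linear* codes, decoding under noise has been bounded through decoding under erasures [14]. We know of no earlier sharp characterization of Gaussian exact recovery for general families.

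Theorem 2 has the form of a fractional expectation threshold [15], and several tools come from that area. Lemma 1 is the greedy spread decomposition, as used in [18]. Lemma 3 is a version of the spread lemma [16], [15], with the planting proof of [17]. Hierarchies of levels in non-hierarchical energy models were found by Bolthausen and Kistler [19]. The new step is the collapse of the hierarchy to two levels of equal size. The upper bound of Section IV is the argument of [1] written as a truncated union bound [20]. Its converse starts from the genie used for support recovery in [21].

## II. Planted Families with Gaussian Weights

**Definition 1.** Let $\mathcal E$ be a finite set of edges and $\mathcal F$ a family of at least two subsets of $\mathcal E$, called solutions. The planted solution $S$ is uniform on $\mathcal F$. Given $S$, the weights $Y_e$ are independent, with law $\mathcal N(\mu,1)$ for $e\in S$ and $\mathcal N(0,1)$ otherwise.

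Equivalently, $\mathcal F$ is an arbitrary binary code on the Gaussian channel. The maximum likelihood (ML) estimator is optimal, and we write $P_{\rm err}(\mu)$ for its error probability. Along a sequence of models, exact recovery is *solvable* if $P_{\rm err}\to0$.

For a solution $T$, put $\xi^T_e=\mu-Y_e$ if $e\in T$ and $\xi^T_e=Y_e$ otherwise. Then $\xi:=\xi^S$ is a standard Gaussian vector independent of $S$. With $D=S\triangle T$ and $\xi(D)=\sum_{e\in D}\xi_e$,
$$\frac{p(Y\mid T)}{p(Y\mid S)}=e^{\mu\xi(D)-\mu^2|D|/2},\qquad \xi^T_e=\mu-\xi_e\quad\text{for } e\in D. \tag{1}$$

In the P-REM an error exchanges one of $K$ biased states with one of $M$ unbiased states. The next definition keeps only this two-level pattern.

**Definition 2.** Give the edges i.i.d. heights $\eta_e\ge0$, independent of $S$, with $\mathbb P[\eta_e\ge a]=e^{-a^2/2}$. Let $0\le\alpha\le\beta$. A solution $T\ne S$, with $D=S\triangle T$, is an *$\epsilon$-swap of strength $\alpha+\beta$* for $S$ if

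- at least $(1-\epsilon)|D|$ edges of $D$ have height at least $\alpha$, and
- at least $(\frac12-\epsilon)|D|$ edges of $D$ have height at least $\beta$.

Let $\Pi_\epsilon(s)$ be the probability that $S$ has an $\epsilon$-swap of strength at least $s$.

For $K=e^{\alpha^2/2}$ and $M=e^{\beta^2/2}$, the two level sets are nested random sets of densities $1/K$ and $1/M$, and the strength is $\theta(K,M)$.

**Theorem 1.** For every $\epsilon\in(0,\frac1{10}]$ there is $\mu_0(\epsilon)$ such that, for every family $\mathcal F$ and every $\mu\ge\mu_0(\epsilon)$,
$$(1-\epsilon)\,\Pi_\epsilon\big((1+3\epsilon)\mu\big)\ \le\ P_{\rm err}(\mu)\ \le\ (1+\epsilon)\,\Pi_\epsilon\big((1-\epsilon)\mu\big).$$

There is no additive error term, so the theorem also covers exponentially small error probabilities.

*Proof (Main Idea).* **Lower bound**: Couple the heights with the noise. A swap of strength $s$ has average noise about $s/2$ or more, so by (1) it beats $S$ once $s$ is somewhat larger than $\mu$.

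**Upper bound**: Draw $T$ from the posterior and suppose that $T\neq S$. We split $S\triangle T$ into layers according to their entropy per edge, and prove that the noise follows these layers. Let $R$ be the highest substantial layer, with noise about $t\mu$.

Either $R$ is the whole difference and $t\le\frac12$, or $R$ has enough entropy to be replaced by an almost disjoint set $R'$ of the same size and level. In the first case $S$ is a swap for $T$. In the second case the replacement gives a third solution, which differs from $T$ only on $R\triangle R'$. Seen from $T$, the noise is about $(1-t)\mu$ on $R$ and $t\mu$ on $R'$, so this is a swap of strength about $\mu$.

Finally, $(T,Y)$ has the same law as $(S,Y)$. See Appendix A for the full proof. ∎

**Comment**: The change of viewpoint is necessary, because the theorem is false for a fixed planted solution. Let $\mathcal F$ consist of $\emptyset$ and the sets $\{a,b,c_i\}$, $i\le M$. If $S=\emptyset$, the ML estimator fails up to $\mu\approx\frac23\sqrt{2\log M}$. Yet every swap for $S$ has strength at most $2\max(\eta_a,\eta_b)$.

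We now pass to a formula without noise. Call $\mathcal F$ *symmetric* if the permutations of $\mathcal E$ that preserve $\mathcal F$ act transitively on it. The copies of any hypergraph in the complete hypergraph form a symmetric family.

**Definition 3.** Let $\mathcal F$ be symmetric, fix $S\in\mathcal F$, and let $1\le K\le M$ be real. The family *$\epsilon$-contains the P-REM$(K,M)$* if there are a random solution $T\neq S$ and random sets $V\subseteq U\subseteq D=S\triangle T$, with $|U|\ge(1-\epsilon)|D|$ and $|V|\ge(\frac12-\epsilon)|D|$, such that
$$\mathbb P[J\subseteq U,\ J'\subseteq V]\le K^{-|J|}M^{-|J'|}\quad\text{for all disjoint }J,J'\subseteq\mathcal E. \tag{2}$$
Let $\mu_\epsilon(\mathcal F)$ be the supremum of $\theta(K,M)$ over all such pairs.

In the P-REM itself, $U$ consists of a uniform biased state and a uniform unbiased state, and $V$ consists of the latter.

**Theorem 2.** Fix $\epsilon\in(0,\frac1{10}]$. Consider a sequence of symmetric families with biases $\mu\to\infty$. Then
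$$P_{\rm err}(\mu)\to\begin{cases}0&\text{if }\mu\ge(1+3\epsilon)\,\mu_\epsilon(\mathcal F),\\ 1&\text{if }\mu\le(1-3\epsilon)\,\mu_\epsilon(\mathcal F).\end{cases}$$

*Proof.* See Appendix A. ∎

Since $\epsilon$ is arbitrary, this identifies every diverging threshold to first order.

## III. The Multi-Community WSBM on Hypergraphs

The extension to many communities is one of the questions left in [1]. We use the signal to noise ratio $\gamma$ of that paper, so that $\mu=\gamma\sqrt{2\log N}$, and we set
$$\gamma_c=\sqrt{h\Big/\binom{k-1}{h-1}}=\sqrt{k\Big/\binom kh}.$$

**Definition 4.** Let $2\le h\le k$ and let $k$ divide $N$. The $N$ nodes are partitioned uniformly at random into communities of size $k$. Given the partition, the $h$-subsets have independent weights, with law $\mathcal N(\mu,1)$ inside a community and $\mathcal N(0,1)$ otherwise.

**Theorem 3.** In this model, for fixed $h,k,\gamma$ and $N\to\infty$, we have $P_{\rm err}\to0$ if $\gamma>\gamma_c$ and $P_{\rm err}\to1$ if $0<\gamma<\gamma_c$.

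*Proof (Main Idea).* Let $\ell=\binom kh$. Choose $N^\sigma$ communities and partition their nodes afresh. The removed and the added hyperedges form a P-REM with $K^\ell\approx N^{1-\sigma}$ and $M^\ell\approx N^{(k-1)\sigma}$. Its threshold is largest at $\sigma=1-1/k$. A counting argument shows that no other P-REM is harder. See Appendix B. ∎

**Comment**: As $\epsilon\to0$, P-REMs that rearrange a bounded number of communities reach at most $\gamma_c\sqrt{2/h}$. Those that rearrange a linear number reach at most $\gamma_c\sqrt{1-1/k}$. For $h\ge3$ both values are below the threshold, which is therefore set at an intermediate scale.

## IV. Planted Models with Arbitrary Weights

For small solutions the Gaussian law, the large bias and the uniform prior can all be dropped.

**Definition 5.** Let $\pi$ be a prior on the $k$-subsets of a finite node set. Under a reference law $Q$, the observation consists of independent variables $Y_A$, one for each node set $A$. The model is *local* if, given $S$, the observation has a density $L_S$ with respect to $Q$ that depends only on $Y^S=(Y_A)_{A\subseteq S}$.

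This covers independent hyperedge weights whose planted laws have densities with respect to the unplanted ones. It also covers support recovery with independent design columns, whenever the densities exist: $Y_\emptyset$ is the response and $Y_{\{v\}}$ is column $v$.

Here $P_{\rm err}$ is the error probability of the maximum a posteriori estimator, which maximizes $X_S=\pi(S)L_S$. For $I\subsetneq S$ define
$$p(S,I)=\mathbb E_S\min\Big\{1,\sum_{T:\,T\cap S=I}Q\big[X_T\ge X_S\mid Y^S\big]\Big\},$$
where $\mathbb E_S$ is the expectation with $S$ planted. Make the competitors $T$ in this sum independent given $Y^S$. Within a factor $e/(e-1)$, $p(S,I)$ is the probability that $S$ is tied or beaten in the resulting P-REM. Let $p_d$ be the mean of $p(S,I)$ when $S\sim\pi$ and $I$ is a uniform $(k-d)$-subset of $S$.

**Theorem 4.** Every local model satisfies
$$\frac14\max_{1\le d\le k}p_d\ \le\ P_{\rm err}\ \le\ \sum_{d=1}^k\binom kd p_d .$$

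*Proof.* See Appendix C. ∎

In the 2-hWSBM of [1], a single uniform $k$-set of nodes is planted and the Gaussian weights of its $h$-subsets have bias $\gamma\sqrt{2\log N}$.

**Corollary 1.** In the 2-hWSBM, let $1\le h\le k=N^{o(1)}$ and $\gamma=c\gamma_c$ with $c>0$ fixed. Exact recovery is solvable if $c>1$ and unsolvable if $c<1$.

This is the conjecture of [1]. Its case $h=2$ already follows from [4]. Comparing with Theorem 3, for fixed $k\ge h\ge2$, recovering all $N/k$ communities has the same threshold as recovering a single hidden one.

**Table I. Summary of the results**

| Model | Assumptions | Result |
|---|---|---|
| Any family | Gaussian, uniform prior, $\mu\ge\mu_0(\epsilon)$ | $P_{\rm err}$ matched by $\Pi_\epsilon$ |
| Symmetric family | Gaussian, uniform prior, $\mu\to\infty$ | threshold $(1\pm3\epsilon)\mu_\epsilon$ |
| $N/k$ communities | Gaussian, $2\le h\le k$ fixed | threshold $\gamma_c$ |
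| Local model | any prior on $k$-sets | $P_{\rm err}$ within a factor $2^{k+2}$ |
| 2-hWSBM | Gaussian, $h\le k=N^{o(1)}$ | threshold $\gamma_c$ |

## V. Conclusion and Future Work

At large Gaussian bias, the two-level error of the P-REM accounts for the failure of exact recovery in every uniformly planted family. The resulting threshold formula is variational, and evaluating it still requires a counting argument for the family at hand.

Two regimes remain outside this theory. One is large solutions with bounded or vanishing bias per edge, such as a single community of polynomial size in a graph. The other is large solutions with non-Gaussian weights, where the factors $\binom kd$ in Theorem 4 can move the threshold.

## Appendix A. Proofs for Section II

Let $\mathcal N$ be the standard Gaussian measure on $\mathbb R^{\mathcal E}$, and let $\varphi$ and $\bar\Phi$ be the standard normal density and tail. Constants in $O(\cdot)$ are absolute.

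We use the following consequence of the Gaussian isoperimetric inequality [22] and of the bound $\bar\Phi(z+x)\le\bar\Phi(z)e^{-x^2/2}$ for $z,x\ge0$. If $F$ is $\kappa$-Lipschitz and $\mathcal N[F>a]\le p\le\frac12$, then
$$\mathcal N[F>a+\kappa x]\le p\,e^{-x^2/2}\qquad(x\ge0). \tag{3}$$

A random set $X\subseteq\mathcal E$ is *$r$-spread* if $\mathbb P[J\subseteq X]\le r^{-|J|}$ for all $J$.

**Lemma 1.** Let $X\subseteq\mathcal E$ be random, $r\ge1$ and $0<\delta<1$. The possible values of $X$ can be partitioned into classes with the following properties.

1. Each class has a core $C$ contained in all its members, and given the class, $X\setminus C$ is $r$-spread.
2. Apart from *bad* classes of total probability at most $\delta$, at most $r^j/\delta$ classes have a core of size $j$, for each $j$.

*Proof.* Let $\mathcal A$ be the set of values not yet assigned. Choose $C$ maximizing $r^{|C|}\,\mathbb P[X\in\mathcal A,\ C\subseteq X]$, and let the next class consist of the members of $\mathcal A$ containing $C$. Comparing $C$ with $C\cup J$ gives property 1. Call the class bad if $\mathbb P[X\in\mathcal A]<\delta$ when it is created. Comparing $C$ with $\emptyset$ shows that any other class has probability at least $\delta r^{-|C|}$, which gives property 2. ∎

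**Lemma 2.** Let $D$ be a random set of $d$ edges with random labels $\lambda_e\in\{0,\dots,m\}$, where $m\ge1$. Let $v_0\le\dots\le v_m\le s$ and $0\le u_i\le v_i$, with $s\ge m+1$. Suppose that $\frac12\sum_{e\in D}(v_{\lambda_e}^2-u_{\lambda_e}^2)\le c$ always, and that for every $J$ and every labelling $(i_e)_{e\in J}$,
$$\mathbb P[J\subseteq D,\ \lambda_e=i_e\text{ on }J]\le w\prod_{e\in J}e^{-u_{i_e}^2/2}. \tag{4}$$
Given $(D,\lambda)$, draw $\xi$ from $\mathcal N$ conditioned on $\xi_e\in I_{\lambda_e}$ for all $e\in D$, where $I_i=[v_i+i,\,v_i+i+1)$. Then the density $L$ of $\xi$ with respect to $\mathcal N$ satisfies
$$\int L^2\,d\mathcal N\le w\,e^{c+O(msd)}.$$

*Proof.* The intervals $I_i$ are disjoint. Their Gaussian measures satisfy
$$\omega_i\ge\varphi(v_i+m+1)\ge e^{-v_i^2/2-O(ms)}. \tag{5}$$
Let $(D',\lambda')$ be an independent copy. Summing over the values $J$ of $D\cap D'$ and using (4),
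$$\int L^2d\mathcal N=\mathbb E\prod_{e\in D\cap D'}\frac{\mathbf 1[\lambda_e=\lambda'_e]}{\omega_{\lambda_e}}\le w\,\mathbb E\prod_{e\in D}\Big(1+\frac{e^{-u_{\lambda_e}^2/2}}{\omega_{\lambda_e}}\Big).$$
The claim follows from (5). ∎

**Lemma 3.** For every $\tau\in(0,1)$ there is $A=A(\tau)$ with the following property. Let $X$ be $r$-spread with constant size $z\ge1$, and let $R$ be a fixed set of size $z$. Let $W$ contain each edge independently with probability $q$, where $qr\ge A$. With probability at least $1-\tau$, some possible value $R'$ of $X$ satisfies $|R'\setminus W|\le\tau z$ and $|R'\cap R|\le\tau z$.

*Proof.* Let $\nu$ be the law of $X$. Take $X$ independent of $W$ and put $W^+=W\cup X$. The density of $W^+$ with respect to the law of $W$ is $Z(W^+)=q^{-z}\sum_{x\subseteq W^+}\nu(x)$. Hence $\mathbb P[Z(W^+)\le\tau/3]\le\tau/3$.

Draw $R'$ from the conditional law of $X$ given $W^+$, which is $\nu$ conditioned on $R'\subseteq W^+$. Then $R'\setminus W\subseteq R'\cap X$. Averaging over $W$ first,
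$$\mathbb P\Big[|R'\cap X|>\tau z,\ Z(W^+)>\frac\tau3\Big]\le\frac3\tau\,\mathbb E\sum_{x:\,|x\cap X|>\tau z}\nu(x)\,q^{-|x\cap X|}\le\frac3\tau\,(2A^{-\tau})^z .$$
The last step groups the terms by the at most $2^z$ values of $x\cap X$.

Finally $R'$ has law $\nu$, so $\mathbb P[|R'\cap R|>\tau z]\le1/(\tau r)\le1/(\tau A)$. For large $A$ each of the last two bounds is at most $\tau/3$. ∎

### Proof of Theorem 1

**Lower bound.** Couple heights and noise by $\bar\Phi(\xi_e)=e^{-\eta_e^2/2}$. For $a\ge2$ we have $\bar\Phi(a-2)\ge\varphi(a-1)\ge e^{-a^2/2}$. Thus $\eta_e\ge2$ implies $\xi_e\ge\eta_e-2$.

Put $\hat\eta_e=\eta_e\mathbf 1[\eta_e\ge2]$. With probability at least $\Pi_\epsilon((1+3\epsilon)\mu)$, the heights $\hat\eta$ give a swap of strength $\alpha+\beta\ge(1+3\epsilon)\mu-4$. Condition on $(S,\hat\eta)$ and select such a swap. Its difference $D$ satisfies
$$\hat\eta(D)\ge(1-\epsilon)|D|\alpha+(\tfrac12-\epsilon)|D|(\beta-\alpha)\ge(\tfrac12-\epsilon)(\alpha+\beta)|D|. \tag{6}$$

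If $\hat\eta_e=0$, the conditional mean of $|\xi_e|$ is at most $\sqrt{2/\pi}/(1-e^{-2})<1$. By Markov's inequality, with conditional probability at least $1-\epsilon$,
$$\xi(D)/|D|\ge(\tfrac12-\epsilon)\big((1+3\epsilon)\mu-4\big)-2-1/\epsilon .$$
Since $(1-2\epsilon)(1+3\epsilon)>1$, this exceeds $\mu/2$ for large $\mu$. The ML estimator then fails by (1).

**Upper bound.** Choose the parameters in this order:

- $l=\lceil10/\epsilon\rceil$ and $\tau=1/l$;
- $n$, a sufficiently large multiple of $2l$, and $m=n^2$;
- $\mu_0\ge m^2$, large enough that $e^{\tau^2\mu_0^2/2}\ge A(\tau)$.

The *grid points* are $t_i=i/m$ for $0\le i\le m$, and we put $r_i=e^{\mu^2t_i^2/2}$.

Let $T$ be drawn from the posterior given $Y$, and let $D=S\triangle T$. Optimality of the ML estimator gives $P_{\rm err}\le\mathbb P[T\ne S]$. In Steps 1 to 5 we condition on $S$ and write $\rho=\mathbb P[T\ne S\mid S]$.

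*Step 1: layers.* For each possible size $d\ge1$, let $\nu_d$ be the law of $D$ given $|D|=d$. Start with a single class of depth $0$, with core $C_0=\emptyset$. For $i=0,\dots,m-1$, apply Lemma 1 to $D\setminus C_i$ within each class of depth $i$, with $r=r_{i+1}$ and $\delta=m^{-2}$. Add the new core to $C_i$ to obtain $C_{i+1}$. This gives
$$\emptyset=C_0\subseteq C_1\subseteq\dots\subseteq C_m\subseteq C_{m+1}:=D.$$
Under $\nu_d$, given the class of depth $i$, the set $D\setminus C_i$ is $r_i$-spread. For $e\in C_{i+1}\setminus C_i$ put $\lambda_e=i$ and $a_e=t_i$. Conditioning successively on the classes shows that $\nu_d$ satisfies (4) with $u_i=\mu t_i$ and $w=1$.

Call $D$ good if none of its classes is bad. A *cell* is the event that $D$ is good and that $(|C_1|,\dots,|C_{m+1}|)$ takes a given value. There are at most $(d+1)^m$ cells with $|D|=d$. Discard those of probability less than $\rho/w$, where now
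$$w=2md^2(d+1)^m.$$
The discarded cells and the sets that are not good have total probability at most $2\rho/m$.

Fix a remaining cell. Let $\mathbf P$ be the law of $(D,\xi)$ conditioned on it, and put $\Lambda=\mu^2d$. Since $\mu\ge m^2$, the quantities $\log w$, $m\mu d$ and $md\log m$ are all $O(\Lambda/m)$. The cell has $\nu_d$-probability at least $1/w$, so $\mathbf P$ satisfies (4) with this $w$. By property 2 of Lemma 1, the number $n_i$ of values that $C_i$ takes in the cell satisfies, for $i\le m$,
$$\log n_i\le\sum_{j<i}\log\big(m^2r_{j+1}^{|C_{j+1}\setminus C_j|}\big)\le\frac{\mu^2}2\sum_{e\in C_i}a_e^2+O(\Lambda/m). \tag{7}$$
Sums such as the last one are constant on the cell.

*Step 2: a trial law.* Let $D'$ range over the differences of size $d$ between $S$ and other solutions. Define
$$G(\xi)=\log\Big(1+\sum_{D'}e^{\mu\xi(D')-\Lambda/2}\Big),\qquad \Gamma(D',d\xi)=\rho^{-1}e^{\mu\xi(D')-\Lambda/2-G(\xi)}\,\mathcal N(d\xi).$$
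By (1), the sum of the likelihood ratios of all solutions is at least $e^G$. Hence $\mathbf P\le w\Gamma$ and $\int(1-e^{-G})\,d\mathcal N\le\rho$. It follows that $\Gamma$ has mass at most $1$, that the density of $\xi$ under $\mathbf P$ is at most $w/\rho$, and that
$$\mathcal N[G\ge\log2]\le2\rho. \tag{8}$$

For a grid point $y$, put
$$c(y)=\frac{\mu^2}2\sum_{e\in D}\big(\max(a_e,y)^2-a_e^2\big).$$
Let $\mathbf Q_y$ be the law of $(D,\xi)$ in Lemma 2, with $D$ distributed as under $\mathbf P$, $v_i=\mu\max(t_i,y)$ and $s=\mu$. The density $L_y$ of $\xi$ then satisfies $\int L_y^2\,d\mathcal N\le e^{c(y)+O(\Lambda/m)}$.

Under $\mathbf Q_{1/2}$ we always have $\xi(D)\ge\mu d/2$, and hence $G\ge\log2$. By (8) and Cauchy–Schwarz, $c(\frac12)\ge\log(1/\rho)-O(\Lambda/m)$. Also $c(1/n)\le\Lambda/m$, and $c$ grows by at most $\Lambda/m$ between consecutive grid points. So there is a grid point $t_*\in[\frac1n,\frac12]$ with
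$$|c(t_*)-\log(1/\rho)|=O(\Lambda/m). \tag{9}$$
Put $\mathbf Q=\mathbf Q_{t_*}$ and $b_e=\max(a_e,t_*)$. Under both $\mathbf P$ and $\mathbf Q$, the density of $\xi$ has second moment at most $e^{O(\Lambda/m)}/\rho$.

*Step 3: comparison with the trial law.* The function $G$ is positive and $\sqrt\Lambda$-Lipschitz. Let $g$ be its median under $\mathcal N$ if $\rho\ge\frac14$, and let $g=0$ otherwise. In both cases (3) and (8) give
$$\mathcal N\big[|G-g|>\log2+x\sqrt\Lambda\big]\le4\rho\,e^{-x^2/2}.$$
By Cauchy–Schwarz, this event has probability at most $2e^{O(\Lambda/m)-x^2/4}$ under $\mathbf P$ and under $\mathbf Q$. Integrating this tail bound,
$$|\mathbb E_{\mathbf P}G-\mathbb E_{\mathbf Q}G|=O(\Lambda/n). \tag{10}$$

For $\mathbf L\in\{\mathbf P,\mathbf Q\}$, let $\mathcal I(\mathbf L)$ be the mean relative entropy, with respect to $\mathcal N$, of the law of $\xi$ given $D$. Then
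$$\mathrm{KL}(\mathbf L\|\Gamma)=\mathcal I(\mathbf L)-\mu\,\mathbb E_{\mathbf L}\xi(D)+\mathbb E_{\mathbf L}G+\text{const}.$$
The constant is the same for both laws, because they give $D$ the same distribution. Moreover $\mathrm{KL}(\mathbf P\|\Gamma)\le\log w$ and $\mathrm{KL}(\mathbf Q\|\Gamma)\ge0$.

Under $\mathbf Q$ we have $\xi_e\ge\mu b_e$ on $D$, and (5) gives $\mathcal I(\mathbf Q)\le\frac{\mu^2}2\sum_Db_e^2+O(\Lambda/m)$. With $f(x)=x-x^2/2$, these facts and (10) yield
$$\mu\,\mathbb E_{\mathbf P}\xi(D)-\mathcal I(\mathbf P)\ge\mu^2\sum_{e\in D}f(b_e)-O(\Lambda/n). \tag{11}$$

For any fixed edge set $C$,
$$\int\exp\Big(\tfrac12(1-\tfrac1m)\sum_{e\in C}\xi_e^2\Big)d\mathcal N=m^{|C|/2}. \tag{12}$$
The variational formula for relative entropy therefore gives $\mathcal I(\mathbf P)\ge\frac12(1-\frac1m)\mathbb E_{\mathbf P}\sum_D\xi_e^2-\frac d2\log m$. Substitute this in (11) and write $x_e=\xi_e/\mu$. Since $x-\frac12(1-\frac1m)x^2\le2-x^2/8$, we first get $\mathbb E_{\mathbf P}\sum_Dx_e^2=O(d)$, and then
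$$\mathbb E_{\mathbf P}\sum_{e\in D}\big(f(x_e)-f(b_e)\big)\ge-O(d/n). \tag{13}$$

*Step 4: the noise follows the layers.* Let $i\le m$ with $t_i>t_*$. Apply Jensen's inequality, sum over the $n_i$ values of $C_i$, and use (12) with the density bound $w/\rho$. This gives
$$\tfrac12(1-\tfrac1m)\,\mathbb E_{\mathbf P}\sum_{e\in C_i}\xi_e^2\le\log\big(n_i\,m^{d/2}\,w/\rho\big).$$
Outside $C_i$ we have $b_e=a_e$. By (7) and (9), the right side is thus at most $\frac{\mu^2}2\sum_{C_i}b_e^2+O(\Lambda/m)$. Hence
$$\mathbb E_{\mathbf P}\sum_{e\in C_i}(x_e^2-b_e^2)\le O(d/m). \tag{14}$$

Now use the two identities
$$\frac{(x-b)^2}{b}=\Big(\frac1b-1\Big)(x^2-b^2)-2\big(f(x)-f(b)\big),$$
$$\frac1{b_e}-1=\sum_{i\le m:\ t_i>t_*}\Big(\frac1{t_{i-1}}-\frac1{t_i}\Big)\mathbf 1[e\in C_i].$$
The coefficients in the second identity are positive, and their sum is $1/t_*-1\le n$. Since $b_e\le1$ and $m=n^2$, (13) and (14) give
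$$\mathbb E_{\mathbf P}\sum_{e\in D}(x_e-b_e)^2=O(d/n). \tag{15}$$

*Step 5: a swap for $T$.* Let $R_j=\{e\in D:b_e\ge t_*+j\tau\}$, so that $R_0=D$ and $R_l=\emptyset$. Take the least $j$ with $|R_{j+1}|\le\tau|R_j|$, and put $R=R_j$ and $t=t_*+j\tau$. Then $|R|\ge\tau^ld>0$. In particular $t\le1$, and $t$ is a grid point.

If $n$ is large enough in terms of $l$, then (15) and Markov's inequality give $\sum_D(x_e-b_e)^2\le\tau^3|R|$ with $\mathbf P$-probability at least $1-\tau$. On this event, all but $2\tau|R|$ edges of $R$ satisfy both $b_e<t+\tau$ and $x_e\le b_e+\tau$. By (1), these edges have
$$\xi^T_e\ge(1-t-2\tau)\mu. \tag{16}$$

Take heights $\eta$ independent of $(S,T,Y)$, and put $\tilde\eta_e=\max(\xi_e^T,\eta_e)$. We exhibit an $\epsilon$-swap for $T$ with respect to the heights $\tilde\eta$.

If $j=0$, then $R=D$ and $t\le\frac12$. By (16), $S$ is a swap for $T$ with $\alpha=\beta=(\frac12-2\tau)\mu$.

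If $j\ge1$, write $t=t_i$, so that $R=D\setminus C_i$. Let $X=D'\setminus C_i$, where $D'$ is drawn from $\nu_d$ conditioned on the depth-$i$ class of $D$. Then $X$ is $r_i$-spread and has size $|R|$. The set $W=\{e:\eta_e\ge(t-\tau)\mu\}$ has a density $q$ with $qr_i\ge e^{\tau^2\mu^2/2}\ge A(\tau)$. With probability at least $1-\tau$ over $\eta$, Lemma 3 provides a set $R'$. Then
$$T'=S\triangle(C_i\cup R')\in\mathcal F,\qquad T\triangle T'=R\triangle R'\neq\emptyset .$$
This difference has at most $2|R|$ edges and contains two disjoint groups, each of at least $(1-3\tau)|R|$ edges.

- The first lies in $R\setminus R'$ and has $\tilde\eta_e\ge\max(0,1-t-2\tau)\mu$, by (16).
- The second lies in $(R'\cap W)\setminus R$ and has $\tilde\eta_e\ge(t-\tau)\mu$.

Taking $\alpha\le\beta$ to be these two levels, $T'$ is an $\epsilon$-swap for $T$.

In both cases the strength is at least $(1-4\tau)\mu$.

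*Step 6: symmetry.* Sum over the cells and average over $S$. The probability that $T$ has such a swap is at least
$$(1-2/m)(1-2\tau)\,\mathbb P[T\ne S]\ge P_{\rm err}(\mu)/(1+\epsilon).$$

The pair $(T,Y)$ has the law of $(S,Y)$. Hence $T$ is uniform, and the $\tilde\eta_e$ are i.i.d. and independent of $T$. For $a\ge1$,
$$\mathbb P[\tilde\eta_e\ge a]\le\tfrac32e^{-a^2/2}\le e^{-(a-1)^2/2},$$
so $\tilde\eta_e$ is stochastically dominated by $\eta_e+1$. The probability that $T$ has such a swap is therefore at most $\Pi_\epsilon((1-4\tau)\mu-2)\le\Pi_\epsilon((1-\epsilon)\mu)$. ∎

### Proof of Theorem 2

By symmetry, conditioning on $S$ changes neither $P_{\rm err}$ nor $\Pi_\epsilon$.

**Upper bound.** Suppose that $\mu\ge(1+3\epsilon)\mu_\epsilon$ and that $P_{\rm err}\ge\delta>0$ along a subsequence. Theorem 1 gives $\Pi_\epsilon((1-\epsilon)\mu)\ge\delta/2$. Cap the levels at $\mu$ and round them down. Then for some fixed integers $0\le\alpha\le\beta\le\mu$ with $\alpha+\beta\ge(1-\epsilon)\mu-2$, a swap with these levels exists with probability at least $1/w$, where $w=2(\mu+1)^2/\delta$.

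Condition on this event and select a swap. Let $U$ and $V$ be the edges of its difference with height at least $\alpha$ and at least $\beta$. For disjoint $J,J'$,
$$\mathbb P[J\subseteq U,\ J'\subseteq V]\le\min\big\{1,\ w\,e^{-\alpha^2|J|/2-\beta^2|J'|/2}\big\}.$$
This implies (2) with $\sqrt{2\log K}=(\alpha-\sqrt{2\log w})_+$ and $\sqrt{2\log M}=(\beta-\sqrt{2\log w})_+$. Hence $\mu_\epsilon\ge(1-\epsilon-o(1))\mu$. This is a contradiction, since $(1-\epsilon)(1+3\epsilon)>1$.

**Lower bound.** Suppose that $\mu\le(1-3\epsilon)\mu_\epsilon$. Take a contained P-REM$(K,M)$ with $s:=\theta(K,M)\ge\mu_\epsilon-1$, so that $s\to\infty$. Some size $d$ has $\mathbb P[|D|=d]\ge1/(2d^2)$, and we condition on it.

Label $D\setminus U$, $U\setminus V$ and $V$ by $0,1,2$. Lemma 2 applies with $u=v=(0,\sqrt{2\log K},\sqrt{2\log M})$, $c=0$ and $w=2d^2$. Let $F(\xi)$ be the maximum of $\xi(D')$ over all differences $D'$ of size $d$. As in (6), the law constructed in Lemma 2 always gives $F\ge(\frac12-\epsilon)sd$. By Cauchy–Schwarz,
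$$\mathcal N\big[F\ge(\tfrac12-\epsilon)sd\big]\ge e^{-O(sd)}.$$

The function $F$ is $\sqrt d$-Lipschitz, so by (3) its median is at least $(\frac12-\epsilon)sd-O(d\sqrt s)$. Applying (3) to $-F$, with probability at least $1-e^{-s/2}$ we have
$$F\ge(\tfrac12-\epsilon)sd-O(d\sqrt s)>\mu d/2$$
once $s$ is large. The ML estimator then fails. ∎

## Appendix B. Proof for Section III

### Proof of Theorem 3

Put $n=N/k$ and $\ell=\binom kh$. Constants may now depend on $k$. Identify a partition with the set of hyperedges inside its communities. These sets form a symmetric family. By Theorem 2, it suffices to show that for every fixed $\epsilon$,
$$(1-o(1))\frac{2k}{\ell}\log N\le\mu_\epsilon^2\le\frac{1+o(1)}{1-2\epsilon}\,\frac{2k}\ell\log N.$$

**Lower bound.** Choose $d=\lceil n^{1-1/k}\rceil$ communities of $S$ uniformly. Partition their nodes uniformly into $k$-sets, conditioned on changing the partition. This condition has probability at least $\frac12$. Let $T$ be the result, $U=S\triangle T$ and $V=T\setminus S$, so that $|V|=|U|/2$.

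A set $J_0\subseteq S$ meets at least $|J_0|/\ell$ communities. All of them are chosen with probability at most $(d/n)^{|J_0|/\ell}$.

Now condition on the chosen communities. Let $J_1$ be a nonempty set of hyperedges outside $S$, covering $v$ chosen nodes and having $c$ connected components. Generate the new partition by placing the $dk$ nodes uniformly in $dk$ slots. There are at least $(dk/e)^v$ placements of the $v$ nodes, and at most $d^ck^v$ of them keep every component inside one community. Since $v\le2(v-c)$,
$$\mathbb P[J_1\subseteq T]\le2e^vd^{\,c-v}\le(2e^2/d)^{v-c}.$$
The probability is zero unless every component has at most $k$ nodes. In that case $|J_1|\le(v-c)\ell/(k-1)$, because $\binom uh/(u-1)$ is nondecreasing for $u\ge h$.

Thus for large $N$, (2) holds with
$$M=\big(d/(2e^2)\big)^{(k-1)/\ell},\qquad K=\min\big\{M,(n/d)^{1/\ell}\big\}.$$
Here $\log K\sim\frac1{k\ell}\log N$ and $\log M\sim\frac{(k-1)^2}{k\ell}\log N$. Hence $\theta(K,M)^2\sim\frac{2k}\ell\log N$.

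**Upper bound.** For $T\ne S$, let $d$ be the number of communities of $S$ that $T$ cuts, and let $f$ be the total number of their pieces. Let $z=|S\setminus T|=|T\setminus S|$. Then $2d\le f\le kd$ and $z\le\ell d$.

If a community is cut into $j\ge2$ pieces, the fraction of its hyperedges that survive is at most the fraction of its pairs that survive. The latter is at most $\binom{k-j+1}2/\binom k2\le1-j/k$. Hence
$$z\ge f\ell/k. \tag{17}$$

Suppose that the family $\epsilon$-contains the P-REM$(K,M)$. Some triple $(d,f,z)$ has probability at least $1/(2k\ell d^4)$. On this event, $U\cap S$ has at least $(1-2\epsilon)z$ elements and takes at most $\binom nd2^{\ell d}$ values. By (2),
$$(1-2\epsilon)z\log K\le d\log(n/d)+O(d). \tag{18}$$

To specify $T$, we choose $d$ communities, cut them, and group the $f$ pieces into $d$ unlabelled sets. So $(U,V)$ takes at most $\binom nd e^{O(d)}d^f/d!$ values. By (2), each has probability at most $K^{-|U|}(M/K)^{-|V|}\le(KM)^{-(1-2\epsilon)z}$. Hence
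$$(1-2\epsilon)z\log(KM)\le d\log(n/d)+(f-d)\log d+O(d). \tag{19}$$

Add $f-2d$ times (18) to $d$ times (19), and divide by $d(f-d)$:
$$(1-2\epsilon)\,z\Big(\frac{\log K}d+\frac{\log M}{f-d}\Big)\le\log n+O(1).$$
By Cauchy–Schwarz, the bracket is at least $\theta(K,M)^2/(2f)$. The claim follows from (17). ∎

**Comment**: The same inequalities justify the comment in Section III. A cut community loses at least $\binom{k-1}{h-1}$ hyperedges. So for bounded $d$, (19) gives
$$(1-2\epsilon)\theta^2\le4(1-2\epsilon)\log(KM)\le(4+o(1))\log N\Big/\binom{k-1}{h-1}.$$
For $d$ of order $n$, (18) gives $K=O(1)$. Then (17) and (19) give $(1-2\epsilon)\theta^2\le(2+o(1))\frac{k-1}{\ell}\log N$.

## Appendix C. Proofs for Section IV

### Proof of Theorem 4

**Upper bound.** With $S$ planted and given $Y^S$, the remaining variables have their law under $Q$. By the conditional union bound, some $T$ with $T\cap S=I$ ties or beats $S$ with probability at most $p(S,I)$. Sum over $I\subsetneq S$ and average over $S$.

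**Lower bound.** Revealing a uniform $(k-d)$-subset $I$ of $S$ cannot increase the optimal error. Hence
$$P_{\rm err}\ge\binom kd^{-1}\sum_{|I|=k-d}\mathbb E_Q\Delta_I,\qquad\Delta_I=\sum_{S\supseteq I}X_S-\max_{S\supseteq I}X_S.$$
It suffices to prove that $\sum_{S\supseteq I}\pi(S)p(S,I)\le4\,\mathbb E_Q\Delta_I$ for each $I$.

Fix $I$. From now on, all probabilities and expectations are under $Q$ and conditional on $Y^I$. For $u>0$ put
$$N_u=\#\{S\supseteq I:X_S\ge u\},\qquad N_u^S=\#\{T:T\cap S=I,\ X_T\ge u\},\qquad g(u)=\mathbb E(N_u-1)_+ .$$
The function $g$ is nonincreasing, and $\int_0^\infty g=\mathbb E\Delta_I$. The process $N^S$ is independent of $Y^S$. Since $N_u^S\le\mathbf 1[N_u^S\ge1]+(N_u-1)_+$,
$$\min\{1,\mathbb EN_u^S\}\le Q[N_u^S\ge1]+\min\{1,g(u)\}. \tag{20}$$

Evaluate (20) at $u=X_S$, multiply by $X_S$, sum over $S\supseteq I$, and take expectations. After averaging over $Y^I$, the left side becomes $\sum_{S\supseteq I}\pi(S)p(S,I)$.

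By independence, the first term on the right contributes at most
$$\mathbb E\sum_{S\supseteq I}X_S\,\mathbf 1[X_T\ge X_S\text{ for some other }T\supseteq I]\le2\,\mathbb E\Delta_I,$$
where the factor $2$ allows for a tie at the maximum.

For the second term, write $X_S=\int_0^\infty\mathbf 1[X_S\ge u]\,du$ and use the monotonicity of $g$. It contributes at most
$$\int_0^\infty\min\{1,g(u)\}\,\mathbb EN_u\,du\le\int_0^\infty\min\{1,g\}(1+g)\,du\le2\,\mathbb E\Delta_I .$$
Adding the two contributions proves the claim. ∎

### Proof of Corollary 1

Let $\ell_d=\binom kh-\binom{k-d}h$ and let $Z$ be standard normal. In this model
$$p_d=\mathbb E\min\Big\{1,\binom{N-k}d\,\bar\Phi\big(\mu\sqrt{\ell_d}+Z\big)\Big\}.$$
Since $\binom{k-d}h\le\frac{k-d}k\binom kh$, we have $\mu\sqrt{\ell_d}\ge c\sqrt{2d\log N}$, with equality for $d=k$.

Let $c>1$. Splitting the expectation at $Z=-\frac{c-1}2\sqrt{2d\log N}$ gives
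$$p_d\le N^{-d(c-1)^2/4}+N^{d-d(c+1)^2/4}.$$
As $k=N^{o(1)}$, we get $P_{\rm err}\le\sum_dk^dp_d\to0$.

Let $c<1$. Since $\log\binom{N-k}k=(1-o(1))k\log N$, we have $p_k\to1$. Hence $\liminf P_{\rm err}\ge\frac14$. ∎
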